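# Exponentially accurate reconstruction of functions with unknown regular singularities from their Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponentially accurate remedies for the Gibbs phenomenon assume that the singularities of the function are jumps, or are of some other prescribed form. We show that it is enough for them to be regular singularities of a linear differential equation, which need not be known. Let $f$ be a sum of pieces, each solving a Fuchsian system with analytic coefficients. Assume fixed bounds on the number of pieces, the size of the systems, the number of poles, the coefficients in a fixed complex neighbourhood, and the $L^p$ norms of the solutions. We prove that the Fourier coefficients with $|k|\le m$, given to within $\delta$, determine $f$ in $L^q$, $q<p$, with error at most $C(\delta+e^{-m})^\beta$. The positions and exponents of the singularities are unknown and may coalesce. The reconstruction is nonlinear, and we do not bound its cost.

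Two sharp results for a one-sided singularity at a known point mark the limits of this theorem. With $r$ known and $u$ unknown exponents, the best error of a well-conditioned method is $\exp(-\Theta(m^{1/(2r+4u)}))$, and generalized sampling attains it. If $f$ is only known to be analytic and bounded by $|z|^\alpha$ in a sector of half-angle $\theta$, the best $L^2$ error from exact data has order $m^{-(2\alpha+1)(1+\theta/\pi)}$.

## 1 Introduction

A truncated Fourier series approximates a function with a jump poorly, but its coefficients contain much more information than its sum displays. For piecewise analytic functions with known jump locations, spectral reprojection extracts this information with exponential accuracy [10]. Generalized sampling does so stably, at a root-exponential rate [1, 13], and no stable method is faster [2].

These results assume that each piece continues analytically past its endpoints. Many functions do not. A solution of a conservation law has a cube-root singularity when a shock forms. Tomographic projections of a smooth body have square-root singularities. Densities of states have algebraic and logarithmic ones. Often neither the positions nor the exponents are known. Adcock and Hansen [1, §5] analyse how an error in the position of a jump limits the final accuracy, and for these functions the type of the singularity is a further unknown. We therefore consider the following.

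**Problem 1.1.** *Suppose that $f$ has finitely many singularities, of unknown position and unknown type. Under what conditions do its first $m$ Fourier coefficients determine it, on the whole interval, with an error exponentially small in $m$?*

We show that the classical notion of a regular singular point gives a sufficient condition. We also show that analyticity in a sector at the singularity does not, however large the angle.

### 1.1 Piecewise Fuchsian functions

Let $\psi_k(x)=e^{i\pi kx}/\sqrt2$, $\hat f_k=\int_{-1}^1f\overline{\psi_k}$ and $\mathcal P_mf=\sum_{|k|\le m}\hat f_k\psi_k$. We write $\|\cdot\|_q$ for the norm of $L^q(-1,1)$ and omit $q$ when $q=2$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.2.** Fix an integer $L\ge2$, numbers $M,\rho>0$, and $1<p\le\infty$. A *Fuchsian piece* is a function that vanishes outside an open interval $I\subseteq(-1,1)$, and on $I$ is the first component of a solution $y$ of
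$$y'=\Big(A_0(x)+\sum_{i=1}^L\frac{A_i(x)}{x-z_i}\Big)y. \tag{1.1}$$
We require that:

- $y$ has at most $L$ components, and $\|y\|_{L^p(I)}\le M$;
- $z_1,\dots,z_L\in\mathbb C\setminus I$;
- the matrices $A_i$ are analytic, with norm at most $M$, in the complex $\rho$-neighbourhood of $I$.

The class $\mathcal F=\mathcal F(L,M,\rho,p)$ consists of all sums of at most $L$ such pieces.

Each piece has its own interval, poles and coefficients. The intervals may overlap or be arbitrarily short. No separation is imposed on the poles or the exponents.

An analytic function $g$ is obtained from $y=(g,1)$, and $x^\alpha g(x)$ from $y=(x^\alpha g,x^\alpha)$. By adjoining lower powers of the logarithms one obtains
$$g(x)\prod_i(x-z_i)^{\alpha_i}\log^{\ell_i}(x-z_i),\qquad \alpha_i\in\mathbb C, \tag{1.2}$$
subject to the bounds in the definition. Nonreal $z_i$ give sharp peaks. More generally, suppose that $f\in L^p$ satisfies, on each interval of a finite partition, a linear equation with coefficients analytic on the closed interval and only regular singular points. Then $f$ lies in some class $\mathcal F$: next to a singular point $a$, take $y_j=(x-a)^{j-1}f^{(j-1)}$. This includes all piecewise algebraic functions in $L^p$.

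### 1.2 Key results

Our main theorem is a stability estimate that is uniform over $\mathcal F$.

**Theorem 1.3.** *Let $1\le q<p$. There are $C,\beta>0$, depending only on $L,M,\rho,p,q$, such that*
$$\|f-g\|_q\le C\Big(\max_{|k|\le m}|\hat f_k-\hat g_k|+e^{-m}\Big)^\beta\qquad\text{for all } f,g\in\mathcal F,\ m\in\mathbb N.$$

**Corollary 1.4.** *Let $1\le q<p$, and let the coefficients $\hat f_k$, $|k|\le m$, of $f\in\mathcal F$ be given with errors at most $\delta$. Every $\tilde f\in\mathcal F$ that fits these data to within $\delta$ satisfies $\|f-\tilde f\|_q\le C(\delta+e^{-m})^\beta$. For exact data, the least worst-case error over $\mathcal F$ of any method lies between $ce^{-Cm}$ and $Ce^{-\beta m}$.*

The method needs only the four parameters of the class. An analogous estimate holds for Jacobi coefficients (Corollary 3.2).

Corollary 1.4 gives Hölder dependence on the noise. Our second result determines what can be achieved with a bounded condition number, when the position of the singularity is known. Fix $r\ge0$ exponents $\alpha_1,\dots,\alpha_r$ with real parts greater than $-\frac12$, pairwise incongruent modulo $\mathbb Z$. Fix also $u\ge 0$ with $r+u\ge1$, and an infinite compact set $K\subset\{\operatorname{Re}\alpha>-\frac12\}$. Let $\mathcal A$ be the class of functions
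$$f(x)=\mathbf 1_{(0,1)}(x)\sum_{i=1}^{r+u}x^{\alpha_i}g_i(x),$$
where $\alpha_{r+1},\dots,\alpha_{r+u}\in K$ are arbitrary, and the $g_i$ are analytic and bounded by $1$ in the $\rho$-neighbourhood of $[0,1]$. Let $e_m(\kappa)$ be the infimum of all $e$ for which some map $\mathcal R$, linear or not, satisfies
$$\|f-\mathcal R(\mathcal P_mf+\eta)\|\le e+\kappa\|\eta\|\qquad\text{for all } f\in\mathcal A,\ \eta\in\operatorname{ran}\mathcal P_m. \tag{1.3}$$

**Theorem 1.5.** *Let $\nu=2r+4u$ and $\epsilon>0$. There are $c,C>0$ such that, for all $m\in\mathbb N$ and $\kappa\ge4$,*
$$c\exp\big(-C(m\kappa^\epsilon)^{1/\nu}\big)\le e_m(\kappa)\le C\exp\big(-cm^{1/\nu}\big).$$
*The upper bound is attained by least squares fitting of the data.*

Thus an unknown exponent costs exactly as much as two known ones. Letting $\kappa$ grow polynomially in $m$ does not improve the index $1/\nu$.

The third result shows what happens without the differential equation. For $\theta>0$ and real $\alpha>-\frac12$, let $\mathcal S_{\theta,\alpha}$ consist of the functions that vanish on $(-1,0)$ and extend analytically from $(0,1)$ to
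$$\Sigma=\{0<|z|<2,\ |\arg z|<\theta\},$$
with $|f(z)|\le|z|^\alpha$ there. The sector lies on the Riemann surface of the logarithm, so $\theta$ may exceed $\pi$.

**Theorem 1.6.** *With constants depending only on $\theta$ and $\alpha$,*
$$\inf_{\mathcal R}\ \sup_{f\in\mathcal S_{\theta,\alpha}}\|f-\mathcal R(\mathcal P_mf)\|\asymp m^{-(2\alpha+1)(1+\theta/\pi)}.$$

### 1.3 Relation to previous work

The closest result on the Gibbs phenomenon is due to Chen and Shu [7]. They recover exponential accuracy for an algebraic singularity whose position and exponent are known. Batenkov [4] obtains the optimal algebraic order for piecewise smooth functions with unknown, separated jumps.

Piecewise solutions of equations with *polynomial* coefficients were proposed as a model for moment inversion by Batenkov [3]. Batenkov and Binyamini [5] bound the number of moments of such a function that can vanish. Those are algebraic results for families with finitely many parameters. The class $\mathcal F$ is infinite-dimensional, and Theorem 1.3 is quantitative and uniform as singularities merge.

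Fitting a differential equation to a truncated series is also the basis of the method of differential approximants [12]. We know of no earlier exponential error bound for classes with unknown exponents and arbitrary analytic factors. We do not claim that differential approximants themselves converge.

Our proof treats the problem as one of analytic continuation. For general bounded analytic functions, continuation is Hölder stable with an exponent that tends to zero at the boundary [9, 15]. Costin and Dunne [8] obtain optimal continuation by uniformization when the Riemann surface is known. The new step here is Proposition 2.2. It shows that for solutions of a Fuchsian system the Hölder exponent stays bounded below all the way into the singularity.

Several tools are classical. Lemma 2.1 is a minimum modulus estimate of Cartan type. Inequality (2.3) is the infinitesimal Plücker formula for associated curves [11, Ch. 2]. Wronskians and Cartan estimates were combined in [14] to count zeros. The use of Blaschke products for Müntz spaces in §4 is standard [6]. The case $r=1$, $u=0$, $\alpha_1=0$ of Theorem 1.5 corresponds to the root-exponential rate and barrier of [1, 2, 13].

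## 2 Stable continuation into a singularity

### 2.1 A minimum modulus lemma

Along most rays, a bounded analytic function that is small at one point is small at all points closer to the origin.

**Lemma 2.1.** *Let $Z$ be analytic in the unit disc with $|Z|\le1$. Let $\eta>0$ and $\vartheta=(9+8\pi/\eta)^{-1}$. For all $\varphi\in[0,2\pi)$ outside a set of measure at most $\eta$,*
$$|Z(z)|\le|Z(te^{i\varphi})|^\vartheta\qquad\text{whenever } |z|\le t,\quad 0<t\le\tfrac14 .$$

*Proof.* Assume $Z\not\equiv0$, and let $a_1,\dots,a_n$ be its zeros in $|z|<\frac12$. Write $Z=Z_0\prod b_j$, where $b_j(z)=(z-a_j)/(1-\bar a_jz)$. The function $-\log|Z_0|$ is nonnegative and harmonic in $|z|<\frac12$. Harnack's inequality gives
$$-\log|Z_0(te^{i\varphi})|\le-9\log|Z_0(z)|.$$

Put $\mu_j=\max\{t,|a_j|\}\le\frac12$ and $\sigma_j=|\sin\frac12(\varphi-\arg a_j)|$, with $\sigma_j=1$ if $a_j=0$. Since $|te^{i\varphi}-a_j|\ge\mu_j\sigma_j$, we have
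$$|b_j(z)|\le\frac{2\mu_j}{1+\mu_j^2}\le\mu_j^{1/4},\qquad |b_j(te^{i\varphi})|\ge\mu_j^2\sigma_j .$$
Also $\int_0^{2\pi}\log(1/\sigma_j)\,d\varphi\le2\pi\log2$. By Markov's inequality, outside a set of measure at most $\eta$ that does not depend on $t$,
$$\sum_j\log\frac1{\sigma_j}\le\frac{2\pi}\eta\, n\log2\le\frac{2\pi}{\eta}\sum_j\log\frac1{\mu_j}.$$
For these $\varphi$,
$$-\sum_j\log|b_j(te^{i\varphi})|\le-(8+8\pi/\eta)\sum_j\log|b_j(z)|.$$
Adding the estimate for $Z_0$ completes the proof. ∎

### 2.2 The continuation estimate

Let $D$ be a scalar function, $B$ an $N\times N$ matrix function and $G$ a row vector function, all analytic and bounded by $H\ge1$ in $|z|<2$. Let $Y$ be analytic in the upper half of this disc, with
$$DY'=BY,\qquad |Y(z)|\le H/\operatorname{Im}z. \tag{2.1}$$
We assume that the system has moderate growth along many rays:

**(A)** There is a set $\Theta\subseteq[\frac\pi4,\frac{3\pi}4]$ of measure at least $1$ with the following property. For $\varphi\in\Theta$, on the segment $z=te^{i\varphi}$, $0<t\le\frac14$, the function $D$ does not vanish and the system has a fundamental matrix $\Phi$ with
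$$|D|^{-1},\ \|\Phi\|,\ \|\Phi^{-1}\|\le Ht^{-H}.$$

**Proposition 2.2.** *Assume (2.1) and (A), and let $0<\delta\le1$. Suppose that $F=GY$ satisfies $|F|\le\delta$ on $\{|z|<1,\ \operatorname{Im}z>\frac18\}$. Then*
$$|F(it)|\le Ct^{-C}\delta^{\beta},\qquad 0<t\le\tfrac14,$$
*where $C,\beta>0$ depend only on $N$ and $H$.*

A chain of three-circles inequalities would reduce the exponent by a constant factor at every dyadic scale. Instead we follow the osculating spaces of the curve $G\Phi$. We show that its numerical rank can only decrease as $t\to0$, so that the exponent is reduced at most $N+1$ times.

*Proof. Step 1: single-valued Wronskians.* Define
$$G_0=G,\qquad G_{j+1}=DG_j'+G_jB,\qquad Z_j=G_0\wedge\dots\wedge G_{j-1}.$$
For $j\le N$ these are analytic and bounded by $C$ in the whole unit disc. Apply Lemma 2.1 to every component of $Z_1/C,\dots,Z_N/C$, with $\eta=2^{-N-1}$. This gives $\vartheta=\vartheta(N)\in(0,1)$ and a set $\Theta'\subseteq\Theta$ of measure at least $\frac12$ such that
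$$|Z_j(t'e^{i\varphi})|\le C|Z_j(te^{i\varphi})|^\vartheta,\qquad 0<t'\le t\le\tfrac14,\quad\varphi\in\Theta'.$$

Fix $\varphi\in\Theta'$ and regard all quantities on the ray as functions of $t$. There $Y=\Phi\mathbf c$, with $\mathbf c$ constant. Evaluation at $t=\frac14$ gives $|\mathbf c|\le C$. The row vectors $v_j=G_j\Phi$ satisfy
$$D\,\frac{dv_j}{dz}=v_{j+1},\qquad v_j\mathbf c=\Big(D\frac d{dz}\Big)^jF.$$
Put $w_j=|v_0\wedge\dots\wedge v_{j-1}|$, so that $w_0=1$ and $w_{N+1}=0$. This exterior product is the image of $Z_j$ under the $j$th exterior power of $\Phi$.

Now fix $0<s\le\frac14$. By (A) there is $P=Cs^{-C}\ge1$ that bounds $|\mathbf c|$, $|D|^{-1}$, $|v_j|$ and $w_j$ on $[s,\frac14]$ for $j\le N$, and for which
$$w_j(t')\le Pw_j(t)^\vartheta,\qquad s\le t'\le t\le\tfrac14. \tag{2.2}$$

*Step 2: motion of the osculating spaces.* Let $1\le j\le N$. Where $w_j\ne0$, let $\Pi_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{v_0,\dots,v_{j-1}\}$, and put
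$$a_j=|\Pi_j\mathbf c^*|=\max\{|v\mathbf c|:v\in V_j,\ |v|=1\}.$$
Let $v=\sum_{i<j}\lambda_iv_i$ be a unit vector. The distance from $v_{j-1}$ to $V_{j-1}$ is $w_j/w_{j-1}$, so $|\lambda_{j-1}|\le w_{j-1}/w_j$.

Differentiate $\Pi_jv=v$ with the $\lambda_i$ held fixed. This gives $\Pi_j'v=(1-\Pi_j)v'$. Only the term $i=j-1$ contributes to the right-hand side, and the distance from $v_j$ to $V_j$ is $w_{j+1}/w_j$. The operator $\Pi_j'$ is self-adjoint and maps $V_j$ and $V_j^\perp$ into each other, so its norm is attained on $V_j$. Hence
$$\|\Pi_j'\|\le\frac{w_{j-1}w_{j+1}}{|D|\,w_j^2},\qquad\text{and so}\qquad |a_j'|\le P^3\frac{w_{j+1}}{w_j^2}\quad\text{a.e.} \tag{2.3}$$

At $t=\frac14$, Cauchy's estimates give $|v_i\mathbf c|\le C\delta$, and Cramer's rule gives $|\lambda_i|\le C/w_j$. Therefore
$$a_j(\tfrac14)\le C\delta/w_j(\tfrac14). \tag{2.4}$$

*Step 3: the numerical rank.* Define thresholds by
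$$\varepsilon_{N+1}=\delta,\qquad\varepsilon_j=\varepsilon_{j+1}^{\vartheta/3},$$
so that $1\ge\varepsilon_1\ge\dots\ge\varepsilon_{N+1}$. For $t\in[s,\frac14]$, let $j(t)$ be the largest $j\in\{0,\dots,N\}$ such that $w_i\ge\varepsilon_i$ throughout $[t,\frac14]$ for all $1\le i\le j$. As $t$ decreases, $j(t)$ can only decrease.

If $j(t)=j$, then $w_{j+1}<\varepsilon_{j+1}$ somewhere in $[t,\frac14]$. By (2.2),
$$w_{j+1}(t)\le P\varepsilon_{j+1}^\vartheta. \tag{2.5}$$
In particular, if $j(s)=0$ then $|F(se^{i\varphi})|\le w_1(s)|\mathbf c|\le P^2\varepsilon_1^\vartheta$.

Suppose instead that $j(s)\ge1$, and follow $a(t)=a_{j(t)}(t)$ from $t=\frac14$ down to $t=s$.

- Initially, (2.4) gives $a\le C\delta/\varepsilon_N\le C\varepsilon_1$.
- On an interval where $j(t)=j$, (2.3) and (2.5) give $|a'|\le P^4\varepsilon_{j+1}^\vartheta/\varepsilon_j^2=P^4\varepsilon_j\le P^4\varepsilon_1$.
- At a point where the rank drops from $j$ to $j'$, we still have $w_j\ge\varepsilon_j$ by continuity. Since $V_{j'}\subset V_j$, we get $a_{j'}\le a_j$ there.

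Thus $a(s)\le CP^4\varepsilon_1$, and $|F|=|v_0\mathbf c|\le Pa(s)$ at $t=s$. In both cases we have proved that
$$|F(se^{i\varphi})|\le Cs^{-C}\delta^{\beta_0},\qquad \beta_0=\vartheta(\vartheta/3)^N,\quad 0<s\le\tfrac14,\quad\varphi\in\Theta'. \tag{2.6}$$

*Step 4: passage to the vertical ray.* The disc with centre $it$ and radius $0.9t$ contains the set $\{se^{i\varphi}:t/2\le s\le t,\ \varphi\in\Theta'\}$, which occupies at least a fixed fraction of its area. On the whole disc $|F|\le C/t$. The proposition follows from (2.6) and the sub-mean-value inequality for $\log|F|$. ∎

## 3 Recovery from Fourier coefficients

### 3.1 Cauchy transforms of Fuchsian pieces

To apply Proposition 2.2 we need a differential equation for the Cauchy transform of a piece.

**Lemma 3.1.** *Let $J$ be an open real interval whose closure lies in an open disc $U$. Let $D$ (scalar) and $B$ (matrix) be analytic in $U$, with $D=0$ at both endpoints of $J$. Suppose that $y\in C^1(J)\cap L^1(J)$ solves $Dy'=By$ on $J$. Then $S(z)=\int_Jy(x)(x-z)^{-1}dx$ satisfies*
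$$DS'=BS+b\quad\text{in } U\setminus\bar J,$$
*where $b$ is analytic in $U$. Explicitly, with $E=B+D'$,*
$$b(z)=\int_J\Big[\frac{E(x)-E(z)}{x-z}-\frac{\partial}{\partial z}\frac{D(x)-D(z)}{x-z}\Big]y(x)\,dx. \tag{3.1}$$

*Proof.* Since $(Dy)'=Ey\in L^1(J)$, the function $Dy$ has limits at the endpoints. These limits are zero, since otherwise $y$ would not be integrable. Integration by parts gives
$$\frac d{dz}\int_J\frac{D(x)y(x)}{x-z}\,dx=\int_J\frac{E(x)y(x)}{x-z}\,dx.$$
Now write $D(x)=D(z)+(D(x)-D(z))$, and split $E(x)$ in the same way. ∎

### 3.2 Proof of Theorem 1.3

Let $h=f-g$, extended with period $2$. It is a sum of at most $2L$ pieces. Put $\varepsilon=\max_{|k|\le m}|\hat h_k|+e^{-m}$. Since $\|h\|_p\le C$, we may assume that $\varepsilon$ is smaller than any given constant. For $\operatorname{Im}z>0$ define
$$\mathcal Ch(z)=\sum_{k\ge0}\hat h_k\psi_k(z)=\frac12\int_{-1}^1\frac{h(x)\,dx}{1-e^{i\pi(z-x)}}. \tag{3.2}$$
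Let $R=\min\{\rho,1\}/8$. Splitting the sum at $k=m$ gives
$$|\mathcal Ch(z)|\le C\varepsilon^c,\qquad\operatorname{Im}z\ge R/8. \tag{3.3}$$

*The local system.* Fix $x_0\in\mathbb R$. No constant below depends on $x_0$. On $(x_0-3R,x_0+3R)$, the function $h$ is a sum of at most $4L$ functions $y^{(l)}_1\mathbf 1_{J_l}$, where the $J_l$ are subintervals. Each $y^{(l)}$ solves a system of the form (1.1) whose matrices $A_i$ are analytic and bounded in $|z-x_0|<4R$. Terms with $|z_i-x_0|\ge1$ can be absorbed into $A_0$.

Let $S_l$ be the Cauchy transform of $y^{(l)}$ over $J_l$, as in Lemma 3.1. Comparing kernels, we find that
$$\mathcal Ch=\frac1{2\pi i}\sum_l(S_l)_1+g_0, \tag{3.4}$$
where $g_0$ is analytic and bounded by $C$ in $|z-x_0|<2R$.

List the remaining poles of all these systems, together with all endpoints of the $J_l$, as $\zeta_1,\dots,\zeta_n$. Then $n\le C$. Let $D(z)=\prod(z-\zeta_i)$. Each system takes the form $Dy'=B_ly$, with $B_l$ analytic and bounded by $C$ in $|z-x_0|<4R$. By Lemma 3.1, $DS_l'=B_lS_l+b_l$. By (3.1) and Cauchy's estimates, $|b_l|\le C$ in $|z-x_0|<2R$.

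Stack the $S_l$ into a vector $S$ and the $b_l$ into a vector $b$. Then
$$Y=\begin{pmatrix}S\\1\end{pmatrix}\quad\text{satisfies}\quad DY'=\begin{pmatrix}\operatorname{diag}(B_l)&b\\0&0\end{pmatrix}Y,\qquad |Y|\le\frac C{\operatorname{Im}z}.$$
By (3.4), $\mathcal Ch=GY$ with $G$ analytic and bounded.

*Verification of (A).* Remove from $[\frac\pi4,\frac{3\pi}4]$ the angles within $1/(4n)$ of $\arg(\zeta_i-x_0)$, for each $\zeta_i\ne x_0$. The remaining set $\Theta$ has measure at least $1$. On a ray $z=x_0+Rte^{i\varphi}$ with $\varphi\in\Theta$, we have $|z-\zeta_i|\ge ct$ for all $i$. Hence $|D|\ge ct^n$. Moreover, because the poles in (1.1) are simple, $\|B_l/D\|\le C/t$.

Let $\Phi_l$ be the fundamental matrix of $Dy'=B_ly$ on this ray that equals the identity at $t=\frac14$. Gronwall's inequality gives $\|\Phi_l^{\pm1}\|\le t^{-C}$. Therefore
$$\Phi=\begin{pmatrix}\operatorname{diag}(\Phi_l)&S\\0&1\end{pmatrix}$$
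is a fundamental matrix of the full system, and $\|\Phi^{\pm1}\|\le Ct^{-C}$.

*Continuation.* Apply Proposition 2.2 in the variable $(z-x_0)/R$, using (3.3). We obtain
$$|\mathcal Ch(x_0+it)|\le Ct^{-C}\varepsilon^{c},\qquad 0<t\le R/4.$$
The same bound holds for $\bar h$, which is also a sum of pieces. The Poisson integral of $h$ is
$$h_t(x)=\sum_ke^{-\pi|k|t}\hat h_k\psi_k(x)=\mathcal Ch(x+it)+\overline{\mathcal C\bar h(x+it)}-\hat h_0\psi_0 .$$
Hence
$$\|h_t\|_\infty\le Ct^{-C}\varepsilon^c,\qquad 0<t\le R/4. \tag{3.5}$$

*Removal of the smoothing.* Consider one piece, and let $0<\eta\le1$. At points of $I$ at distance at least $\eta$ from every $\operatorname{Re}z_i$, (1.1) gives $|y'|\le C|y|/\eta$. On the set of points within $3\eta$ of some $\operatorname{Re}z_i$ or of an endpoint of $I$, Hölder's inequality bounds the integral of $|y|$ by $C\eta^{1-1/p}$. Summing over the pieces gives
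$$\|h(\cdot+\tau)-h\|_1\le C\big(\eta^{1-1/p}+|\tau|/\eta\big),\qquad|\tau|\le\eta.$$
With $\eta=|\tau|^{1/2}$, the right-hand side is at most $C|\tau|^\mu$, where $\mu=\frac12(1-1/p)\in(0,\frac12]$. Averaging against the Poisson kernel gives $\|h-h_t\|_1\le Ct^\mu$.

Together with (3.5), this shows that $\|h\|_1\le Ct^\mu+Ct^{-C}\varepsilon^c$. Take $t=\frac R4\varepsilon^{c'}$ with $c'>0$ small. Then $\|h\|_1\le C\varepsilon^{c''}$ for some $c''>0$. Interpolation with $\|h\|_p\le C$ gives the bound in $L^q$. ∎

### 3.3 Consequences

*Proof of Corollary 1.4.* The upper bound follows from Theorem 1.3. For the lower bound, let $g=e^{-C_1m}\psi_{m+1}$, with $C_1$ so large that $|g|\le 1$ and $|g'|\le M$ in the $\rho$-neighbourhood of $[-1,1]$. Taking $y=\pm c(g,1)$ shows that $\pm cg\in\mathcal F$. These two functions have the same data. ∎

Recovery from orthogonal polynomial coefficients is raised at the end of [1]. Our class is well suited to it, because multiplying by a Jacobi weight only adds two regular singularities.

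**Corollary 3.2.** *Let $p=\infty$ and $w(x)=(1-x)^a(1+x)^b$ with $a,b>-1$. Suppose that the orthonormal Jacobi coefficients of degree at most $m$ of $f,g\in\mathcal F$ differ by at most $\delta$ in the Euclidean norm. Then $\|f-g\|_{L^2_w}\le C(\delta+e^{-m})^\beta$, where $C,\beta>0$ depend only on $L,M,\rho,a,b$.*

*Proof.* The functions $fw$ and $gw$ lie in a fixed class $\mathcal F(L+2,M',\rho,p')$ with $p'>1$. For polynomials $Q$ of degree at most $m$,
$$\Big|\int_{-1}^1(f-g)wQ\Big|\le C\delta\|Q\|_\infty.$$
If $|k|\le m/(\pi e^2)$, the Taylor polynomial of $\overline{\psi_k}$ of degree $m$ has error at most $e^{-m}$ on $[-1,1]$. So the Fourier coefficients of $(f-g)w$ in this range are at most $C(\delta+e^{-m})$. Theorem 1.3 now bounds $\|(f-g)w\|_1$. Since $f-g$ is bounded, the result follows. ∎

**Remark 3.3.** If $f$ and $\tilde f$ in Corollary 1.4 also obey a fixed Hölder bound, interpolation gives the same estimate in the uniform norm, with a smaller $\beta$.

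## 4 Stability

### 4.1 Estimates for the stable sampling rate

Let $K$ be a compact subset of $\{\operatorname{Re}\alpha>-\frac12\}$. For $\alpha=(\alpha_1,\dots,\alpha_d)\in K^d$, let
$$\mathrm T_{n,\alpha}=\Big\{\mathbf 1_{(0,1)}\sum_{i=1}^dx^{\alpha_i}p_i(x):\ p_i\text{ a polynomial of degree less than } n\Big\}.$$
The next theorem shows that, for incongruent exponents, stable sampling of this space requires $m\asymp n^{2d}$. The upper bound is uniform in $\alpha$, which allows us to treat unknown exponents.

**Theorem 4.1.** *(i) There are $\sigma,C>0$, depending only on $K$ and $d$, such that*
$$\|\phi-\mathcal P_m\phi\|\le C(n^{2d}/m)^\sigma\|\phi\|\qquad\text{for all }\phi\in\mathrm T_{n,\alpha}.$$

*(ii) Suppose that the $\alpha_i$ are pairwise incongruent modulo $\mathbb Z$, and let $\ell\in\mathbb N$. For every $n\ge3\ell+3$ there is $\phi\in\mathrm T_{n,\alpha}$ with $\|\phi\|=1$, with all coefficients of the $p_i$ bounded by $C^n$, and with*
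$$\|\mathcal P_m\phi\|\le C(m/n^{2d})^{\ell+1/2}\qquad\text{for all } m\in\mathbb N.$$
*Here $C$ depends only on $\alpha$ and $\ell$.*

*Proof.* Let $a=\frac12+\min_K\operatorname{Re}\alpha>0$ and $\Lambda=\{\alpha_i+j+\frac12: 1\le i\le d,\ 0\le j<n\}$. For $\phi=\sum_{\lambda\in\Lambda}c_\lambda x^{\lambda-1/2}$, put
$$\Psi(s)=\int_0^1\phi(x)x^{s-1/2}dx=\sum_{\lambda\in\Lambda}\frac{c_\lambda}{s+\lambda},\qquad \mathcal B(s)=\prod_{\lambda\in\Lambda}\frac{s-\bar\lambda}{s+\lambda}.$$
Fix a real $\sigma>-a$ and write $s=\sigma+it$. Plancherel's theorem gives
$$\|x^\sigma\phi\|^2=\frac1{2\pi}\int_{\mathbb R}|\Psi(s)|^2dt. \tag{4.1}$$

Each factor of $\mathcal B$ has squared modulus $1-4\sigma\operatorname{Re}\lambda/|s+\lambda|^2$. For $\lambda=\alpha_i+j+\frac12$ we have $|s+\lambda|\asymp j+1+|t|$, and
$$\frac{\operatorname{Re}\lambda}{|s+\lambda|^2}=\frac{j+1}{(j+1)^2+t^2}+O\big((j+1)^{-2}\big).$$
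The sum over $j<n$ is $\log(1+\frac n{1+|t|})+O(1)$, uniformly in $n$, $t$ and $\alpha_i\in K$. Using $1+x\le e^x$, we obtain
$$|\mathcal B(\sigma+it)|\le C_\sigma\Big(1+\frac n{1+|t|}\Big)^{-2d\sigma}. \tag{4.2}$$
For $\sigma<0$ this holds for every $\alpha$, since coincidences among the exponents only remove factors of modulus greater than $1$. For $\sigma>0$ it holds when the $\alpha_i$ are incongruent, and it survives the removal of boundedly many factors.

*(i)* Let $\sigma=\frac12\min\{a,\frac12\}$ and $\tilde\phi(\xi)=\int_0^1\phi(x)e^{-i\xi x}dx$. For $\operatorname{Re}s=\sigma$ we have the classical identity
$$\int_0^\infty\tilde\phi(\pm\xi)\xi^{s-1/2}d\xi=\Gamma(s+\tfrac12)e^{\mp i\pi(s+1/2)/2}\,\Psi(-s).$$
Plancherel's theorem and Stirling's formula give
$$\int_{\mathbb R}|\xi|^{2\sigma}|\tilde\phi(\xi)|^2d\xi\le C\int_{\mathbb R}(1+|t|)^{2\sigma}|\Psi(-\sigma+it)|^2dt. \tag{4.3}$$

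The rational function $\Psi/\mathcal B$ has no poles in the closed left half-plane and vanishes at infinity. On the imaginary axis its modulus is $|\Psi|$. Hence
$$\int_{\mathbb R}|(\Psi/\mathcal B)(-\sigma+it)|^2dt\le2\pi\|\phi\|^2.$$
By (4.2), $(1+|t|)^\sigma|\mathcal B(-\sigma+it)|\le Cn^{2d\sigma}$ for $|t|\le n^2$. This range therefore contributes at most $Cn^{4d\sigma}\|\phi\|^2$ to (4.3).

For $|t|>n^2$, enumerate $\Lambda$ and expand $\Psi$ in the orthonormal Takenaka–Malmquist basis
$$\frac{\sqrt{2\operatorname{Re}\lambda_l}}{s+\lambda_l}\prod_{i<l}\frac{s-\bar\lambda_i}{s+\lambda_i}.$$
At $-\sigma+it$, the partial products are bounded by $|\mathcal B|\le C$. The Cauchy–Schwarz inequality gives $|\Psi(-\sigma+it)|^2\le Cn^2t^{-2}\|\phi\|^2$. This range contributes at most $Cn^{4\sigma}\|\phi\|^2$.

It follows that $\|\phi(\cdot+\tau)-\phi\|\le C(|\tau|n^{2d})^\sigma\|\phi\|$, first on $\mathbb R$ and hence for the periodic extension. For $|k|>m$, the mean of $|e^{i\pi k\tau}-1|^2$ over $0<\tau<1/m$ is at least $1$. Parseval's identity now proves (i).

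*(ii)* Let $\Lambda_0\subseteq\Lambda$ consist of the elements with $j<3\ell+3$. Define $\phi\in\mathrm T_{n,\alpha}$ by
$$\Psi(s)=\frac{\prod_{l=0}^{\ell-1}(s-l-\frac12)}{\prod_{\lambda\in\Lambda_0}(s+\lambda)}\prod_{\lambda\in\Lambda\setminus\Lambda_0}\frac{s-\bar\lambda}{s+\lambda}.$$
By (4.1), $\|\phi\|$ is a positive number independent of $n$. Also $\int\phi(x)x^l\,dx=\Psi(l+\frac12)=0$ for $0\le l<\ell$.

The first fraction is $O(|t|^{\ell-d(3\ell+3)})$ on vertical lines. Hence, with $h=n^{-2d}$, (4.1) and (4.2) give $\|x^\sigma\phi\|\le Ch^\sigma$ for $\sigma=\ell$ and $\sigma=\ell+1$. Thus
$$\|x^\ell\phi\|_1\le h^{1/2}\,\|(1+x/h)x^\ell\phi\|\le Ch^{\ell+1/2}.$$
Taylor's formula and the vanishing moments give $|\hat\phi_k|\le C|k|^\ell h^{\ell+1/2}$. Therefore $\|\mathcal P_m\phi\|\le C(mh)^{\ell+1/2}$.

Finally, $c_\lambda$ is the residue of $\Psi$ at $-\lambda$. Its numerator has modulus at most $(Cn)^{dn}$, and its denominator is $\prod_{\lambda'\ne\lambda}(\lambda'-\lambda)$. For each $i$, the numbers $\alpha_i+j+\frac12-\lambda$ have real parts spaced by $1$, and the nonzero ones have modulus at least $c$. The product of the nonzero ones therefore has modulus at least $c\,2^{-n}(n-1)!\ge(cn)^n$. Hence $|c_\lambda|\le C^n$. It remains to normalize $\phi$. ∎

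### 4.2 Proof of Theorem 1.5

Put $d=r+2u$, so that $\nu=2d$. Let $\mathrm T_n$ be the union of the spaces $\mathrm T_{n,\alpha}$ over all admissible $\alpha=(\alpha_1,\dots,\alpha_{r+u})$.

*Upper bound.* A difference of two elements of $\mathrm T_n$ involves at most $d$ exponents, all in a fixed compact set. Take $n=\lfloor cm^{1/\nu}\rfloor$ with $c$ small. By Theorem 4.1(i),
$$\|\phi-\phi'\|\le2\|\mathcal P_m(\phi-\phi')\|,\qquad\phi,\phi'\in\mathrm T_n.$$
Let $f_{n,m}\in\mathrm T_n$ minimize $\|\mathcal P_m\phi-\mathcal P_mf-\eta\|$ to within $e^{-n}$. When $u=0$, exact minimization is generalized sampling. For every $\phi\in\mathrm T_n$, the triangle inequality gives
$$\|f-f_{n,m}\|\le5\|f-\phi\|+2e^{-n}+4\|\eta\|.$$
Polynomial approximation of the $g_i$ provides a $\phi$ with $\|f-\phi\|\le Ce^{-cn}$.

*Lower bound.* Since $K$ is infinite and compact, we can choose $2u$ points of $K$ that, together with $\alpha_1,\dots,\alpha_r$, are pairwise incongruent. Apply Theorem 4.1(ii) to these $d$ exponents, with $\ell\ge1/\epsilon$ and $n=\lceil C_1(m\kappa^\epsilon)^{1/\nu}\rceil$. If $C_1$ is large, then $\kappa\|\mathcal P_m\phi\|\le\frac12$.

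By the bound on the coefficients, $C_2^{-n}\phi=f_1-f_2$ with $f_1,f_2\in\mathcal A$, for a suitable $C_2$. Here each of $f_1,f_2$ takes $u$ of the free exponents. Regard the data of $f_2$ as noisy data of $f_1$. Then (1.3) gives
$$C_2^{-n}=\|f_1-f_2\|\le2e+\kappa\|\mathcal P_m(f_1-f_2)\|\le2e+\tfrac12C_2^{-n}.$$
Hence $e\ge\frac14C_2^{-n}$. ∎

## 5 Functions analytic in a sector

We now prove Theorem 1.6. The class $\mathcal S_{\theta,\alpha}$ is convex and symmetric. The optimal error therefore lies between $E_m$ and $2E_m$, where
$$E_m=\sup\{\|f\|:f\in\mathcal S_{\theta,\alpha},\ \mathcal P_mf=0\}.$$
Put $\gamma=\pi/(2\pi+2\theta)<\frac12$, and fix a positive integer $J>\alpha$. We must show that $E_m\asymp m^{-(\alpha+1/2)/\gamma}$.

### 5.1 The upper bound

Let $f\in\mathcal S_{\theta,\alpha}$ with $\mathcal P_mf=0$. Let $S(z)$ be the integral in (3.2), with $f$ in place of $h$, for $0<|z|<\frac12$ and $0<\arg z<2\pi$. Expanding the kernel in either half-plane shows that $S=O(e^{-cm})$ on compact sets disjoint from the real axis.

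Plemelj's formula gives
$$S(z)-S(e^{2\pi i}z)=f(z) \tag{5.1}$$
for $\arg z=0$. This relation continues $S$ analytically to
$$\Omega=\{0<|z|<\tfrac12,\ -\theta<\arg z<2\pi+\theta\}.$$
By the two-constants theorem, $S=O(e^{-cm})$ on each compact subset of $\Omega$. By (5.1) and the same theorem, $f=O(e^{-cm})$ on each compact subset of $\Sigma$.

It remains to estimate $f$ near $0$. For $0\le\arg z\le2\pi$, rotate the path of integration away from $z$ through the angle $\frac12\min\{\theta,1\}$, and return to $1$ along the unit circle. This gives
$$|S^{(J)}(z)|\le C+C\int_0^1\frac{x^\alpha\,dx}{(x+|z|)^{J+1}}\le C|z|^{\alpha-J}.$$

The map $w=(2e^{-i\pi}z)^\gamma$ takes $\Omega$ onto the half-disc $U=\{|w|<1,\ \operatorname{Re}w>0\}$. Put $W(w)=z^{J-\alpha}S^{(J)}(z)$. The last estimate, (5.1) and Cauchy's estimates for $f$ give
$$|W(w)|\le C(|w|/\operatorname{Re}w)^J,\qquad w\in U.$$

Let $w_0$ be the image of $x$ or of $e^{2\pi i}x$, where $0<x\le x_0$ and $x_0$ is a small constant. Put $\tau=\frac12\operatorname{Re}w_0$, so that $\tau\asymp|w_0|\asymp x^\gamma$. The function
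$$w\mapsto\Big(\frac\tau{w+\tau}\Big)^JW(w+\tau)$$
is bounded by $C$ on $\frac34U$, and by $Ce^{-cm}$ on the disc $|w-\frac12|\le\frac18$. Near $0$, the harmonic measure of this disc in $\frac34U$ is at least $c\operatorname{Re}w$, by reflection and Hopf's lemma. The two-constants theorem at $w_0-\tau$ gives $|W(w_0)|\le Ce^{-cm\tau}$. By (5.1),
$$|f^{(J)}(x)|\le Cx^{\alpha-J}e^{-cmx^\gamma},\qquad0<x\le x_0.$$

Integrating $J$ times from $x_0$, we obtain
$$|f(x)|\le Ce^{-cm}+C\int_x^{x_0}t^{\alpha-1}e^{-cmt^\gamma}dt.$$
Minkowski's inequality now gives
$$\|f\|\le Ce^{-cm}+C\int_0^\infty t^{\alpha-1/2}e^{-cmt^\gamma}dt\le Cm^{-(\alpha+1/2)/\gamma}.$$

### 5.2 The lower bound

For a large constant $b$, define
$$S_0(z)=(e^{-i\pi}z)^\alpha\exp\big(-bm(e^{-i\pi}z)^\gamma\big),\qquad f_0(z)=S_0(z)-S_0(e^{2\pi i}z).$$
The choice of $\gamma$ gives $|f_0(z)|\le2|z|^\alpha$ in $\Sigma$. For $x>0$,
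$$|f_0(x)|=2x^\alpha e^{-bmx^\gamma\cos\pi\gamma}\,\big|\sin(bmx^\gamma\sin\pi\gamma-\pi\alpha)\big|.$$
Set $f_0=0$ on $(-1,0)$. By scaling, $\|f_0\|\ge c(bm)^{-(\alpha+1/2)/\gamma}$.

Cauchy's theorem on a keyhole contour expresses each Fourier coefficient of $f_0$ as an integral of $S_0(z)e^{-i\pi kz}$ over $|z|=1$. Hence
$$\|\mathcal P_mf_0\|\le e^{Cm-bm\cos\pi\gamma},$$
with $C$ independent of $b$.

We now remove this small remainder. For $T\in\operatorname{ran}\mathcal P_m$, the Remez inequality for trigonometric polynomials [6] gives $\int_0^1x^J|T|^2\,dx\ge e^{-Cm}\|T\|^2$. So there is $T\in\operatorname{ran}\mathcal P_m$ with
$$\mathcal P_m(\mathbf 1_{(0,1)}x^JT)=\mathcal P_mf_0,\qquad\|T\|\le e^{Cm}\|\mathcal P_mf_0\|.$$
If $b$ is large, then $|z^JT(z)|\le e^{-m}|z|^\alpha$ for $0<|z|<2$.

Thus $f=\frac13(f_0-\mathbf 1_{(0,1)}x^JT)$ belongs to $\mathcal S_{\theta,\alpha}$ and satisfies $\mathcal P_mf=0$. For large $m$ we have $\|f\|\ge cm^{-(\alpha+1/2)/\gamma}$. Since $E_m$ is nonincreasing, this proves the lower bound for all $m$. ∎

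## 6 Conclusions and challenges

Within the bounded classes of Definition 1.2, exponential accuracy requires no knowledge of where the singularities are or what their exponents are. Theorem 1.6 shows that analyticity in a sector cannot replace the differential equation. For a singularity at a known point, Theorem 1.5 shows that the root-exponential barrier is the first of a sequence of sharp barriers, indexed by the numbers of known and unknown exponents.

The main open question is computational. Corollary 1.4 applies to any member of $\mathcal F$ that fits the data, but finding one is a nonconvex problem. It would be valuable to know whether a regularized form of differential approximants attains the exponential rate.

The exponent $\beta$ produced by our proof decreases very quickly with $L$, and its true size is unknown. Finally, the argument is one-dimensional. Algebraic singularities along unknown hypersurfaces remain to be treated.
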